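\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lea}{<^{+}}
\newcommand{\lel}{<^{\log}}

\title{A Short Proof of Epstein's Extension of\\ Chaitin's Incompleteness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epstein showed that a table of $2^n$ distinct numbers and their prefix Kolmogorov complexities shares at least $n$ bits of information with the halting sequence, up to a logarithmic error. We give a short proof that also reduces the error to an additive constant. It consists of a greedy choice of disjoint sets followed by double counting. The only facts it takes from the literature are Kraft's inequality and the coding theorem.
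\end{abstract}

\section{Introduction}

By G\"odel's theorem, every consistent, effectively axiomatized theory that contains enough arithmetic leaves some true sentence unproved. Chaitin \cite{Chaitin74} found a natural supply of such sentences in the lower bounds on Kolmogorov complexity $\K$. Let $\F$ be a sound theory that can express statements about $\K$ and whose theorems are computably enumerable.

\medskip
\noindent\textbf{Theorem (Chaitin).} \textit{The numbers $c$ for which $\F$ proves a sentence of the form $\K(b)\geq c$ are bounded.}
\medskip

Indeed, given $c$, one can search the theorems of $\F$ for such a sentence. The first $b$ found has a description of length $O(\log c)$, so for large $c$ the sentence would be false.

The bound depends on $\F$, and any finite collection of correct values of $\K$ can be adopted as axioms. Epstein \cite{Epstein20} showed that a large collection of this kind must carry much information about the halting sequence $\ch$, as measured by $\I(x;\ch)=\K(x)-\K(x|\ch)$. His theorem says that $n\lel\I(X;\ch)$ whenever $X$ consists of $2^n$ distinct pairs $(b,\K(b))$. We prove it in the following sharper form.

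\medskip
\noindent\textbf{Theorem.} \textit{If $X$ consists of $2^n$ distinct pairs $(b,\K(b))$, then $n\leq\I(X;\ch)+O(1)$.}
\medskip

The idea is to apply Chaitin's argument to many tables at once. Give each table $X$ the weight $2^{-\K(X)}$. When tables of total weight much larger than $2^{-c}$ all contain the entry $(b,c)$, we spend their weight on a description of $b$ shorter than $c$. This makes all of them wrong. A correct table is therefore never spent, so the correct tables that mention $b$ can weigh only $O(2^{-\K(b)})$ in total. Summing over $b$ shows that $\sum_X|X|2^{-\K(X)}$, taken over the correct tables, is finite. Since $\ch$ recognizes these tables, it saves $\log|X|-O(1)$ bits in describing each of them.

Epstein's motivation was Levin's Independence Postulate \cite{Levin84,Levin13}, which he uses in the form
$$\I(x;\ch)\lea\mathbf{Address}(x),$$
where $\mathbf{Address}(x)$ is the number of bits needed to locate $x$ in the physical world. The postulate is not a mathematical statement, and none of our proofs depend on it. If it is accepted, then by Corollary \ref{cor:theory} a theory $\F$ as above that proves the exact complexities of $2^n$ numbers satisfies
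$$n\lea\I(\F;\ch)\lea\mathbf{Address}(\F).$$
This is Epstein's conclusion that such theories are physically inaccessible for large $n$, now without logarithmic losses.

We turn to earlier work. The proof in \cite{Epstein20} combines a lemma bounding stochasticity by $\I(x;\ch)$, a random hitting set, busy beaver times attached to prefixes of Chaitin's $\Omega$, and conservation of information. Another version of that paper \cite[Theorem 2]{EpsteinApprox} treats approximate values of $\K$, using stochasticity, left-total machines and a theorem from \cite{Epstein21}. The exact case also appears as a corollary in the arXiv version of \cite{Epstein21}. None of these tools is needed below, and Corollary \ref{cor:approx} covers approximate values.

Our general plan is to refute heavy groups of candidate solutions, conclude that the true solutions have small algorithmic probability, and convert this into information about $\ch$. That plan comes from Levin's work on completions of arithmetic \cite{Levin13}. Bienvenu and Porter \cite[Sections 7.4, 7.5 and 9]{BP16} developed it further and applied it to sequences of sets of complex strings of prescribed lengths, and to compression functions. Taking a maximal disjoint subfamily is a standard combinatorial device. What is added here is the estimate for one pair $(b,c)$ at a time in Lemma \ref{lmm:main}, which involves neither the size of a table nor the time needed to confirm its entries.

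\section{Conventions}

Logarithms are to base $2$, and finite objects are identified with binary strings by fixed computable encodings. We write $f\lea g$ for $f\leq g+O(1)$. The weaker notation $f\lel g$ allows a further error logarithmic in $g$. All constants depend only on the universal machine and the encodings.

$\K(x)$ is prefix complexity with respect to a universal prefix-free machine $U$, and $\K(x|A)$ is prefix complexity with oracle $A$. The halting sequence $\ch$ is the characteristic sequence of the domain of $U$. It computes $\K$ and decides every computably enumerable set. We put $\I(x;\ch)=\K(x)-\K(x|\ch)$.

A real-valued function is \emph{lower semicomputable} if it is the pointwise limit of a computable nondecreasing sequence of rational-valued functions. One example is the weight $\m(x)=2^{-\K(x)}$. For a set $P$ of strings, let $\m(P)=\sum_{x\in P}\m(x)$. Kraft's inequality gives $\m(P)\leq 1$. We use the coding theorem in the following standard form (see \cite{SUV17} for a textbook account), with $A$ either empty or equal to $\ch$.

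\begin{lmm}[Coding theorem \cite{Levin74,Chaitin75}]
\label{lmm:coding}
Let $\nu\geq 0$ be lower semicomputable relative to $A$, with $\sum_x\nu(x)<\infty$. There is a constant $e$ such that $\K(x|A)\leq-\log\nu(x)+e$ whenever $\nu(x)>0$.
\end{lmm}

\section{Results}

A \emph{table} $X$ is a finite list, in any order, of distinct pairs $(b,c)\in\N\times\Z$, and $|X|$ is the number of its pairs. It is \emph{safe} if $c\leq\K(b)$ for all its pairs, and \emph{exact} if $c=\K(b)$ for all its pairs.

\begin{lmm}
\label{lmm:main}
There is a constant $C$ such that for every pair $(b,c)$,
$$\m\{X: X\text{ is a safe table containing }(b,c)\}\leq C\,2^{-c}.$$
\end{lmm}

\begin{proof}
For an integer $d\geq1$, a \emph{$d$-group} is a triple $(b,c,P)$, where $P$ is a finite set of tables, safe or not, that all contain $(b,c)$, and
$$\m(P)>2^{2d-c}.$$
Since $\m$ is lower semicomputable, the $d$-groups can be enumerated, uniformly in $d$. For each $d$, go through this enumeration and \emph{accept} a $d$-group if it shares no table with a previously accepted $d$-group.

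Let $\nu(b)$ be the sum of $2^{d-c}$ over all $d$ and all accepted $d$-groups $(b,c,P)$ with first entry $b$. Then $\nu$ is lower semicomputable. Each term $2^{d-c}$ is less than $2^{-d}\m(P)$, and for each $d$ the accepted sets $P$ are disjoint, so
$$\sum_b\nu(b)\leq\sum_{d\geq1}2^{-d}=1.$$
By Lemma \ref{lmm:coding}, there is a constant $e$, independent of $d$, such that $\K(b)\leq c-d+e$ for every accepted $d$-group $(b,c,P)$.

Fix $d>e$. Every accepted $d$-group now has $\K(b)<c$, so all its tables are unsafe. Every $d$-group shares a table with an accepted one, possibly itself, and hence contains an unsafe table. Thus a finite set of safe tables containing $(b,c)$ has weight at most $2^{2d-c}$. Taking the supremum over these finite sets proves the lemma with $C=2^{2d}$.
\end{proof}

\begin{thr}
\label{thr:main}
Every nonempty exact table $X$ satisfies $\log|X|\lea\I(X;\ch)$. In particular, if $X$ consists of $2^n$ distinct pairs $(b,\K(b))$, then $n\lea\I(X;\ch)$, and so $n\lel\I(X;\ch)$.
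\end{thr}

\begin{proof}
Let $\nu(X)=|X|\,\m(X)$ for exact tables $X$, and let $\nu$ be $0$ elsewhere. The oracle $\ch$ computes $\K$, so it computes $\nu$. Exact tables are safe. Counting each of them once for each of its pairs and applying Lemma \ref{lmm:main}, we get
\begin{equation}
\label{eq:count}
\sum_X\nu(X)=\sum_b\m\{X\text{ exact}:(b,\K(b))\in X\}\leq C\sum_b2^{-\K(b)}\leq C.
\end{equation}
Lemma \ref{lmm:coding} with oracle $\ch$ gives $\K(X|\ch)\lea-\log\nu(X)=\K(X)-\log|X|$.
\end{proof}

This completes the proof of Epstein's theorem. The two corollaries below carry the argument over to theories and to approximate values. We identify a theory with a program that enumerates its theorems.

\begin{cor}
\label{cor:theory}
If a sound, computably enumerable theory $\F$ proves a sentence $\K(b)=c$ for each of $2^n$ distinct numbers $b$, then $n\lea\I(\F;\ch)$.
\end{cor}

\begin{proof}
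For any program $F$, let $X_F$ be the set of pairs $(b,c)$ for which $F$ enumerates the sentence $\K(b)=c$. Call $F$ safe if $c\leq\K(b)$ for all $(b,c)\in X_F$. The proof of Lemma \ref{lmm:main} needs the condition ``$X$ contains $(b,c)$'' only to be enumerable. It therefore applies with programs in place of tables, and gives
$$\m\{F\text{ safe}:(b,c)\in X_F\}=O(2^{-c}).$$
Let $N(F)$ be the number of $b$ with $(b,\K(b))\in X_F$. Put $\nu(F)=N(F)\,\m(F)$ for safe $F$, and $\nu(F)=0$ otherwise. As in (\ref{eq:count}), $\sum_F\nu(F)<\infty$. The unsafe programs are computably enumerable, so $\ch$ decides safety. It also enumerates the numbers counted by $N(F)$. Thus $\nu$ is lower semicomputable relative to $\ch$. Since $\F$ is safe and $N(\F)\geq2^n$, Lemma \ref{lmm:coding} gives $\K(\F|\ch)\lea\K(\F)-n$.
\end{proof}

\begin{cor}
\label{cor:approx}
If $j\in\N$ and every pair $(b,c)$ of a nonempty table $X$ satisfies $|c-\K(b)|\leq j$, then $\log|X|\lea\I(X;\ch)+2j+2\K(j)$.
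\end{cor}

\begin{proof}
Let $T_j$ be the set of such tables. For $X\in T_j$, let $X'$ be obtained by subtracting $j$ from every second coordinate. Then $X'$ is safe, its pairs satisfy $c\geq\K(b)-2j$, and $\K(X')\lea\K(X)+\K(j)$. For fixed $j$ the map $X\mapsto X'$ is injective, so Lemma \ref{lmm:main} gives
$$\m(j)\sum_{X\in T_j}|X|\,\m(X)\leq O(1)\sum_{X\in T_j}|X'|\,\m(X')\leq O(1)\sum_b\ \sum_{c\geq\K(b)-2j}2^{-c}=O(2^{2j}).$$
Hence the function $\nu(X)=|X|\,\m(X)\sum_{j:\,X\in T_j}2^{-2j}\m(j)^2$ has a finite sum. It is lower semicomputable relative to $\ch$, and Lemma \ref{lmm:coding} yields the claim.
\end{proof}

\begin{thebibliography}{Eps21b}

\bibitem[BP16]{BP16}
L.~Bienvenu and C.~P. Porter.
\newblock Deep $\Pi^0_1$ classes.
\newblock {\em Bulletin of Symbolic Logic}, 22(2):249--286, 2016. arXiv:1403.0450.

\bibitem[Cha74]{Chaitin74}
G.~J. Chaitin.
\newblock Information-theoretic limitations of formal systems.
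\newblock {\em J. ACM}, 21(3):403--424, 1974.

\bibitem[Cha75]{Chaitin75}
G.~J. Chaitin.
\newblock A theory of program size formally identical to information theory.
\newblock {\em J. ACM}, 22(3):329--340, 1975.

\bibitem[Eps20]{Epstein20}
S.~Epstein.
\newblock Extending Chaitin's incompleteness theorem.
\newblock arXiv:2001.10919.

\bibitem[Eps21a]{Epstein21}
S.~Epstein.
\newblock All sampling methods produce outliers.
\newblock {\em IEEE Transactions on Information Theory}, 67(11):7568--7578, 2021. arXiv:1304.3872.

\bibitem[Eps21b]{EpsteinApprox}
S.~Epstein.
\newblock Approximations of Kolmogorov complexity.
\newblock Version of arXiv:2001.10919 dated February 9, 2021.

\bibitem[Lev74]{Levin74}
L.~A. Levin.
\newblock Laws of information conservation (nongrowth) and aspects of the foundation of probability theory.
\newblock {\em Problems of Information Transmission}, 10(3):206--210, 1974.

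\bibitem[Lev84]{Levin84}
L.~A. Levin.
\newblock Randomness conservation inequalities; information and independence in mathematical theories.
\newblock {\em Information and Control}, 61(1):15--37, 1984.

\bibitem[Lev13]{Levin13}
L.~A. Levin.
\newblock Forbidden information.
\newblock {\em J. ACM}, 60(2), Article 9, 2013.

\bibitem[SUV17]{SUV17}
A.~Shen, V.~A. Uspensky, and N.~Vereshchagin.
\newblock {\em Kolmogorov Complexity and Algorithmic Randomness}.
\newblock Mathematical Surveys and Monographs 220. American Mathematical Society, 2017.

\end{thebibliography}
\end{document}
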